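# Short trajectories of diffusions with an unknown random drift: extrapolation in time and minimax rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We observe $N$ independent stationary scalar diffusions with unit diffusion coefficient, continuously on $[0,T]$, with $T$ bounded away from zero. Each has its own drift function, drawn from an unknown distribution on a ball of bounded Lipschitz functions. We determine, up to constants in the exponent, the minimax risk for the mean drift and for every moment function of the drift. It is $\exp\{-\Theta(\log N/\log(e+T^{-1}\log N))\}$ on an interval with reflection and drifts vanishing at the endpoints. It is $\exp\{-\Theta(\min(\sqrt{T\log N},\log N))\}$ on the line with uniformly mean-reverting drifts. Polynomial rates are therefore possible exactly when $T$ is at least of order $\log N$.

The dynamics of the population are much easier to learn. On the interval, for any fixed $T$, the mean of a bounded functional of a trajectory of length $(\log N)^s$, $0\le s<1$, is estimated at rate $N^{-(1-s)/2+o(1)}$. This exponent is optimal in the worst case over functionals. On the interval again, the minimax risks of a bounded linear functional of the drift distribution at two fixed horizons differ by a factor at most $N^{o(1)}$.

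**AMS Subject Classification** 62M05, 62G05, 62C20, 60J60

**Keywords** Embedded random walk, minimax risk, mixed-effects models, random drift, stochastic differential equations.

## 1. INTRODUCTION

In a mixed-effects stochastic differential equation, each subject follows a diffusion whose drift $b(\cdot,\phi)$ depends on an unobserved random effect $\phi$. The function $b$ is usually known, and the distribution of $\phi$ is estimated (see Delattre, 2020, for a review). Nonparametric estimators of its density were introduced by Comte *et al.* (2013). Dion and Genon-Catalot (2015) treat stationary trajectories with drift $\phi_1b_1+\phi_2b_2$, and reach the rate of direct observations when $T$ exceeds a power of $N$ larger than one. They leave open the nonparametric estimation of a general drift $b(x,\phi_1,\phi_2)$.

Without random effects, the drift can be estimated at polynomial rates from $N$ trajectories of fixed length (Comte and Genon-Catalot, 2020; Marie and Rosier, 2021). With random effects, such estimators average the drifts of the subjects that happen to be at $x$, and these subjects are selected by their own drifts. A short trajectory also says little about its drift at places that it has not visited.

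In the present work nothing is assumed about the way in which the effect enters the drift, or about its dimension. The data then depend only on the distribution $G$ of the random function $B=b(\cdot,\phi)$. The model is

$$dX_j(t)=B_j(X_j(t))\,dt+dW_j(t),\qquad 0\le t\le T,\quad j=1,\dots,N. \tag{1}$$

The drifts are uniformly bounded and Lipschitz, and the trajectories are stationary. The state space is either $[0,1]$, with reflection and drifts vanishing at the endpoints, or $\mathbb R$, with uniform mean reversion. We obtain three results on the role of $T$.

- The moment functions $\mathbb E[B(x_1)\cdots B(x_r)]$, which determine $G$, can be estimated for every fixed $T$. Theorem 2 gives the order of the logarithm of their minimax risk on compact sets, jointly in $N$ and $T$. The rate is polynomial if and only if $T\gtrsim\log N$.
- The behaviour of the population at a fixed later time can be estimated at rate $N^{-1/2+o(1)}$. Theorem 3 gives the exact minimax exponent for horizons up to $(\log N)^s$, $s<1$. On $\mathbb R$ it concerns trajectories stopped when their range reaches a fixed size.
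- On $[0,1]$, all fixed horizons give the same minimax risk up to $N^{o(1)}$, for every bounded linear functional of $G$ over every convex class (Theorem 4).

The upper bounds come from one construction. A long trajectory is cut into crossings of a fine grid, and its likelihood is expanded over pairs of opposite crossings. Each term of low degree is a combination of likelihoods of *short* trajectories made of the same pieces.

Several ingredients have precedents. The invariance of a Markov likelihood under rearrangement of transitions underlies Diaconis and Freedman (1980). Adelman and Enriquez (2004) and Diel and Lerasle (2018) recover moments of an i.i.d. random environment from one long random walk. Polynomial expansions give nearly unbiased estimators for finite-dimensional individual effects (see *e.g.* Bonhomme *et al.*, 2026), and extrapolation by a logarithmic factor occurs in species sampling (Orlitsky *et al.*, 2016). Two of our lower bounds use moment matching, as in Lepski *et al.* (1999) and Wu and Yang (2020). The passage from Hellinger distances to linear functionals follows Donoho and Liu (1991).

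Section 2 contains the assumptions. The construction is given in Section 3 and the rates in Section 4. Section 5 discusses the scope of the results. Proofs are gathered in Section 6 and in the Appendix.

## 2. NOTATION AND ASSUMPTIONS

**2.1. General assumptions on the model.** The state space is $I=[0,1]$ or $I=\mathbb R$. In the first case, (1) is understood with instantaneous reflection at the endpoints, as in Gobet *et al.* (2004). The pairs $(B_j,X_j(0))$ are i.i.d. and independent of the independent Wiener processes $W_j$. Let $\mathcal B$ be the set of functions $b$ satisfying the next two conditions, with known constants $M>\gamma>0$ and $A\ge2$.

**(A1)** $|b|\le M$ and $b$ is $M$-Lipschitz. If $I=[0,1]$, then $b(0)=b(1)=0$.

**(A2)** If $I=\mathbb R$, then $\operatorname{sign}(x)b(x)\le-\gamma$ for $|x|\ge A$.

The law $G$ of $B_j$ is an arbitrary Borel probability on $\mathcal B$, equipped with locally uniform convergence. Put $V_b(x)=\int_0^xb$.

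**(A3)** Given $B_j=b$, the variable $X_j(0)$ has the invariant density $\pi_b\propto e^{2V_b}$.

We write $P_{b,x}$ for the law of the diffusion with drift $b$ started at $x$, $P_b$ for its stationary law, and $P_G=\int P_b\,G(db)$. The symbol $E_G$ also denotes expectation for the $N$-sample.

**2.2. Key examples.**

**Example [1].** Let $B=b_0+\phi_1b_1+\phi_2b_2\in\mathcal B$, where the three functions and the law of $(\phi_1,\phi_2)$ are unknown. If $(\phi_1,\phi_2)$ has an invertible covariance matrix, the functions $\operatorname{Cov}(B(\cdot),B(y))$ span the same space as $b_1,b_2$. The first two moment functions thus describe the unknown form of the model.

**Example [2].** On $\mathbb R$, start at $0$ and take the constant drift $+1$ or $-1$ with equal probabilities. The density with respect to Wiener measure is $\cosh(X(t))e^{-t/2}$. This is also the density of the diffusion with nonrandom drift $\tanh$ (see Rogers and Pitman, 1981). Under (A1) alone, even the mean drift need not be identifiable.

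**2.3. Specific notation for estimation.** Let $q_b=(b'+b^2)/2$, with a Borel version of $b'$, so that $|q_b|\le Q:=(M+M^2)/2$. For a path $\omega$ of duration $\zeta(\omega)$, set

$$\Lambda_b(\omega)=\exp\Big(V_b(\omega(\zeta))-V_b(\omega(0))-\int_0^{\zeta}q_b(\omega(t))\,dt\Big). \tag{2}$$

By the formulae of Girsanov and Itô, for each stopping time $\tau$ the density of $P_{b,x}$ with respect to $P_{0,x}$ on $\mathcal F_\tau\cap\{\tau<\infty\}$ is $\Lambda_b(X_{[0,\tau]})$. Reflection contributes no term because $b$ vanishes at the endpoints. The Cauchy–Schwarz inequality gives

$$P_{b,x}(E)\le e^{M^2t/2}P_{0,x}(E)^{1/2},\qquad E\in\mathcal F_t, \tag{3}$$

and the same inequality with $b$ and $0$ exchanged.

Let $\varrho_R$ be the first time at which $\max_{[0,t]}X-\min_{[0,t]}X$ reaches $R$. We denote by $\mathcal C(S,R)$ the set of Borel functionals $F$ of the path stopped at $S\wedge\varrho_R$, with $|F|\le1$. If $I=[0,1]$ and $R\ge2$, these are all the functionals of $X_{[0,S]}$ bounded by one.

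The letters $c,C$ denote positive constants that may change from line to line.

## 3. FROM A SHORT TRAJECTORY TO A LONG ONE

**3.1. Definition of the statistic.** Given $F\in\mathcal C(S,R)$ and $T\le S$, we build a functional $g_F$ of $X_{[0,T]}$ with nearly the same mean as $F$ under every drift. It depends on integers $k$, $n$ and $1/\delta\ge2$.

*Cutting.* Let $\tau_0$ be the hitting time of $\delta\mathbb Z$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which $X$ is at a grid point other than $X(\tau_i)$. The sequence $Y_i=X(\tau_i)$ is the *skeleton*. The paths on $[\tau_{i-1},\tau_i]$ are the *pieces*, and the path on $[0,\tau_0]$ is the *initial piece*.

Under $P_{0,x}$ the skeleton is a simple random walk, reflected if $I=[0,1]$. Given the skeleton and the initial piece, the pieces are independent, and the law of each depends only on the directed edge that it crosses. For a finite walk $y$ with $|y|$ steps, let $p(y)\ge2^{-|y|}$ be the product of its transition probabilities.

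Let $n^*$ be the smaller of $n$ and the first index at which the range of the skeleton has length at least $R$. Put

$$Y=(Y_0,\dots,Y_{n^*}),\qquad \omega=X_{[0,\tau_{n^*}]},\qquad \Gamma=\{S\wedge\varrho_R\le\tau_{n^*}\le5S\}.$$

Then $F\mathbf 1_\Gamma$ is a function of $\omega$.

*Rearranging.* Fix a possible value $y$ of $Y$. Suppose that its last point is at least $y_0$, the other case being symmetric. Its *backbone* is the walk that goes straight from $y_0$ down to $\min y$, up to $\max y$, and down to the last point of $y$.

The backbone uses each directed edge at most once, and only directed edges used by $y$. We identify each of its steps with the first step of $y$ along the same directed edge. On every edge, $y$ and its backbone have the same number of upcrossings minus downcrossings. The remaining steps of $y$ can therefore be grouped into $m\le n/2$ pairs, each made of two opposite crossings of one edge. Fix such a grouping.

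For $\alpha\subset\{1,\dots,m\}$, insert the pairs of $\alpha$ into the backbone, in a fixed order, each at the first visit of the backbone to the lower end of its edge. This gives a walk $y^\alpha$ with the same endpoints as $y$. On $\{Y=y\}$, let $\omega^\alpha$ be the path formed by the initial piece followed by the corresponding pieces of $\omega$, in this new order.

*Truncating.* Define coefficients $c_{y,\alpha}$ by the polynomial identity

$$\sum_{|\alpha|\le k}\ \prod_{l\in\alpha}(\xi_l-1)=\sum_{|\alpha|\le k}c_{y,\alpha}\prod_{l\in\alpha}\xi_l . \tag{4}$$

*Reconstructing.* Let $E_{y,\alpha}$ be the event that the observed skeleton begins with $y^\alpha$. On this event, build a path with skeleton $y$ as follows. Keep the observed initial piece, put the first $|y^\alpha|$ observed pieces back at their positions in $y$, and draw the missing pieces independently from their Brownian laws. Let $F_{y,\alpha}$ be the mean of $F\mathbf 1_\Gamma$ over these draws. The statistic is

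$$g_F=\sum_y\sum_{|\alpha|\le k}c_{y,\alpha}\,\frac{p(y)}{p(y^\alpha)}\,F_{y,\alpha}\,\mathbf 1_{E_{y,\alpha}}\mathbf 1_{\{\tau_{|y^\alpha|}\le T\}}. \tag{5}$$

It depends only on $X_{[0,T]}$ and does not involve the drift.

**3.2. Main result.**

**Proposition 1.** *There is $C_0\ge1$, depending only on $M$, with the following property. Let $0<T\le S\le k\le L$, with $k$ an integer, let $R\ge1$, and assume that*

$$H:=k\log\frac{C_0SL}{kT}+C_0R\sqrt{\frac LT}\le L. \tag{6}$$

*Then $\delta$ and $n$ can be chosen so that, for all $F\in\mathcal C(S,R)$, all $x\in I$ and all $b$ satisfying (A1),*

$$|g_F|\le e^H,\qquad E_{0,x}[g_F^2]\le e^{2H}E_{0,x}[F^2], \tag{7}$$

$$|E_{b,x}g_F-E_{b,x}F|\le e^{C_0R}\Big(\frac{C_0S}{k}\Big)^k+2e^{-L}. \tag{8}$$

For fixed $T,S,R$ and $k$ close to $2L/\log L$, the bias is $O(e^{-L})$ while $H=o(L)$. Since the bounds hold for each $(b,x)$, the estimator

$$\widehat F=\frac1N\sum_{j=1}^Ng_F(X_j) \tag{9}$$

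has bias bounded by (8) and standard deviation at most $e^H/\sqrt N$, whatever the joint law of $(B_j,X_j(0))$.

## 4. NONPARAMETRIC ESTIMATION

Throughout this section $T\ge T_0$, where $T_0>0$ is fixed but arbitrary. Infima are over all estimators based on the $N$ trajectories on $[0,T]$.

**4.1. Moment functions of the drift.** Let $J=[0,1]$ if $I=[0,1]$, and $J=[-A,A]$ if $I=\mathbb R$. For $x\in J^r$ define $m_r(x)=\int b(x_1)\cdots b(x_r)\,G(db)$. Set

$$K_{N,T}=\begin{cases}\dfrac{\log N}{\log(e+T^{-1}\log N)}&\text{if } I=[0,1],\\[3mm] \min\big(\sqrt{T\log N},\,\log N\big)&\text{if } I=\mathbb R.\end{cases}$$

**Theorem 2.** *Assume (A1)–(A3) and fix $r\ge1$. There are $c,C,N_0>0$, depending only on $r,M,\gamma,A,T_0$, such that for all $N\ge N_0$ and $T\ge T_0$,*

$$e^{-CK_{N,T}}\le\inf_{\widehat m}\sup_G E_G\sup_{x\in J^r}|\widehat m(x)-m_r(x)|\le e^{-cK_{N,T}}.$$

In particular, the risk is bounded by a negative power of $N$ if and only if $\liminf T/\log N>0$. Bounded variables are determined by their joint moments, and $A$ may be enlarged, so $G$ is identifiable at every horizon.

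The lower bounds hold already at one point $x$. They do not come from a lack of smoothness: for any $j$, they are obtained with drifts having $j$ uniformly bounded derivatives, the constants then depending on $j$. On $[0,1]$ we use one scalar effect entering the drift nonlinearly. On $\mathbb R$ we use the bidimensional model of Example [1].

**4.2. Rates for long trajectories.** We now estimate $E_GF$ for a functional $F$ that extends beyond the observation period. An example is the proportion of subjects that leave a given bounded interval before time $S$.

**Theorem 3.** *Assume (A1)–(A3) and fix $R\ge2$. Let $T_0\le T\le S$ depend on $N$, with*

$$T=(\log N)^{t+o(1)},\qquad S=(\log N)^{s+o(1)},\qquad 0\le t\le s<1.$$

*Then*

$$\sup_{F\in\mathcal C(S,R)}\ \inf_{\widehat\theta}\ \sup_G E_G|\widehat\theta-E_GF|=N^{-\frac{1-s}{2(1-t)}+o(1)}.$$

*The upper bound is attained by (9). It holds under (A1) alone, for any joint law of $(B_j,X_j(0))$.*

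For fixed $T$ and $S$ the rate is $N^{-1/2+o(1)}$. The lower bound uses a single linear random effect with known shape. The exponent is thus the same for arbitrary heterogeneity as for this simplest mixed model.

**4.3. Comparison of two fixed horizons.** Let $d_T(G,G')$ be the Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2$ between the laws of one trajectory on $[0,T]$. For a bounded Borel function $\theta$ on $\mathcal B$, write $\theta(G)=\int\theta\,dG$ and

$$\mathcal R_{N,T}(\theta,\mathcal G)=\inf_{\widehat\theta}\sup_{G\in\mathcal G}E_G|\widehat\theta-\theta(G)|.$$

**Theorem 4.** *Let $I=[0,1]$ and assume (A1) and (A3). For $0<T<S$ and $0<\eta<1$, there is $C=C(M,T,S,\eta)$ such that:*

*(i) for all $G,G'$, we have $d_T(G,G')\le d_S(G,G')\le C\,d_T(G,G')^{1-\eta}$;*

*(ii) for every convex class $\mathcal G$, every bounded Borel $\theta$ and every $N\ge2$,*

$$\mathcal R_{N,S}(\theta,\mathcal G)\le\mathcal R_{N,T}(\theta,\mathcal G)\le CN^{\eta}\,\mathcal R_{N,S}(\theta,\mathcal G).$$

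One may take for $\mathcal G$ all the laws carried by a given subset of $\mathcal B$. Part (ii) therefore also covers models with a known drift form in $\mathcal B$ and an unknown distribution of the effects.

## 5. CONCLUDING REMARKS

The slow rates of Theorem 2 depend on the initial condition. Suppose instead that $X_j(0)$ is independent of $B_j$, with a density bounded below near an interior point $x$. For each trajectory starting within $h$ of $x$, record the sign of its first displacement of size $h$, or zero if there is none before $T$. By Lemma 6, the average sign divided by $h$ estimates $m_1(x)$ with error $O(h+(Nh^3)^{-1/2})$. This gives the rate $N^{-1/5}$ at fixed $T$.

The constants in the exponents of Theorem 2 are not matched, and we give no rate for $G$ itself in a metric on distributions. A known positive smooth diffusion coefficient is covered when the drift after the Lamperti transform satisfies our assumptions. Unbounded drifts, such as that of the Ornstein–Uhlenbeck model on $\mathbb R$, are not covered. The statistic (5) is explicit but is not proposed as a practical algorithm. Finally, the rearrangement requires continuous observation and a one-dimensional state.

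## 6. PROOFS

**6.1. Proof of Proposition 1.** Let $a\ge4$ be a large constant depending only on $M$. Set

$$1/\delta=\lceil\sqrt{aL/T}\rceil,\qquad n=\lceil2S/\delta^2\rceil .$$

Then $aL/T\le\delta^{-2}\le4aL/T$, $k\le n\le12aSL/T$ and $n+1\le4S/\delta^2$.

• *Size of the statistic.* A value $y$ of $Y$ visits at most $R/\delta+1\le2R/\delta$ edges. Hence $|y^\alpha|\le n':=4R/\delta+2k$ when $|\alpha|\le k$. By (4),

$$\sum_{|\alpha|\le k}|c_{y,\alpha}|\le\sum_{i\le k}2^i\binom mi\le\sum_{i\le k}\frac{n^i}{i!}\le D:=\Big(\frac{en}k\Big)^k.$$

Once $a$ is fixed, we choose $C_0$ so large that

$$De^{2n'}\le e^H\le e^L. \tag{10}$$

Only walks starting at the observed $Y_0$ contribute to (5), and their weights $p(y)$ sum to one. The absolute weights multiplying the $F_{y,\alpha}$ thus sum to at most $D2^{n'}$. This proves the first bound in (7).

Given $Y=y$, the path $\omega^\alpha$ has the law of $X_{[0,\tau_{|y^\alpha|}]}$ given $E_{y,\alpha}$, and the omitted pieces are independent of it. Since $y$ and $y^\alpha$ start at the same point, for bounded $f$ we have

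$$\frac{p(y)}{p(y^\alpha)}E_{0,x}\big[\mathbf 1_{E_{y,\alpha}}F_{y,\alpha}\,f(X_{[0,\tau_{|y^\alpha|}]})\big]=E_{0,x}\big[\mathbf 1_{\{Y=y\}}F\mathbf 1_\Gamma\, f(\omega^\alpha)\big]. \tag{11}$$

Apply the Cauchy–Schwarz inequality to (5), use $(F_{y,\alpha})^2\le(F^2)_{y,\alpha}$, and apply (11) to $F^2$ with $f=1$. We get $E_{0,x}g_F^2\le D^22^{n'}E_{0,x}F^2$, which completes (7).

Now use (2), and (11) with $f=\Lambda_b\mathbf 1_{\{\zeta\le T\}}$, which is bounded on paths with a given skeleton:

$$E_{b,x}g_F=E_{0,x}\Big[F\mathbf 1_\Gamma\sum_{|\alpha|\le k}c_{Y,\alpha}\Lambda_b(\omega^\alpha)\mathbf 1_{\{\zeta(\omega^\alpha)\le T\}}\Big]. \tag{12}$$

On the other hand, $E_{b,x}[F\mathbf 1_\Gamma]=E_{0,x}[F\mathbf 1_\Gamma\Lambda_b(\omega)]$. Three errors separate (12) from $E_{b,x}F$.

• *The event $\Gamma^c$.* Let $\sigma$ be the exit time from $(-1,1)$ of a Brownian motion started at $0$. Then $\mathbb E\sigma=1$ and $\mathbb Ee^\sigma=1/\cos\sqrt2<e^2$. Under $P_{0,x}$, the durations $\tau_i-\tau_{i-1}$ are i.i.d. copies of $\delta^2\sigma$. By symmetry they are independent of the skeleton and of $\tau_0$. Moreover $\tau_0$ is stochastically smaller than $\delta^2\sigma$.

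Cramér's bound gives $P_{0,x}(\tau_n\notin[S,5S])\le2e^{-cn}$, with $c$ numerical. We have $\{S\le\tau_n\le5S\}\subset\Gamma$, $n\ge2aL$ and $S\le L$. By (3), for $a$ large,

$$P_{b,x}(\Gamma^c)\le2e^{5M^2L/2-caL}\le e^{-L}.$$

• *The constraint on the duration.* On $\Gamma$, each $\omega^\alpha$ has duration at most $5S$ and endpoints at distance at most $R+2\delta\le3R$. Thus

$$\Lambda_b(\omega^\alpha)\le e^{3MR+5QS}. \tag{13}$$

If $\zeta(\omega^\alpha)>T$, then either $\tau_0>T/2$, or the retained pieces last more than $T/2$ in total. There are at most $n'$ such pieces, and they are selected by the skeleton alone. By the exponential Markov inequality, removing the last indicator in (12) costs at most

$$e^{3MR+5QS}D\,(e^2+e^{2n'})\,e^{-T/(2\delta^2)}\le2e^{(3M+5Q+1-a/2)L}\le e^{-L}$$

for $a$ large. Here we used (10), $S\le L$ and $R\le H\le L$. Neither requirement on $a$ involves $C_0$.

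• *The truncation.* Let $t_l$ be the total duration of pair $l$, and let $\xi_l=\exp(-\int q_b(X(t))\,dt)$, the integral being over its two pieces. All the paths $\omega^\alpha$ have the endpoints of $\omega$, and the integral in (2) does not depend on the order of the pieces. Therefore

$$\Lambda_b(\omega^\alpha)=\Lambda_b(\omega^\emptyset)\prod_{l\in\alpha}\xi_l,\qquad \Lambda_b(\omega)=\Lambda_b(\omega^\emptyset)\prod_{l=1}^m\xi_l .$$

By (4),

$$\Big|\Lambda_b(\omega)-\sum_{|\alpha|\le k}c_{Y,\alpha}\Lambda_b(\omega^\alpha)\Big|\le\Lambda_b(\omega^\emptyset)\sum_{|\alpha|>k}\prod_{l\in\alpha}(e^{Qt_l}-1).$$

As a power series in $Q$, the last sum has only terms of degree greater than $k$. Its coefficients are dominated by those of $\exp(Q\sum_lt_l)$. On $\Gamma$ it is thus at most

$$\sum_{i>k}\frac{(5QS)^i}{i!}\le e^{5QS}\Big(\frac{5eQS}k\Big)^k.$$

With (13) and $S\le k$, this gives the first term of (8), after enlarging $C_0$. □

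**6.2. Upper bounds in Theorems 2 and 3.** In Sections 6.2 to 6.5, $L=\log N$ and $N$ is large.

• *Theorem 3.* Take $k=\lfloor L/(2(1-t)\log L)\rfloor$. Then $S\le k\le L$ and

$$\frac HL\to\frac{s-t}{2(1-t)}<1,\qquad \frac kL\log\frac{C_0S}k\to-\frac{1-s}{2(1-t)}.$$

Both the bias (8) and $e^H/\sqrt N$ are at most $N^{-(1-s)/(2(1-t))+o(1)}$.

• *Theorem 2.* We may assume $T\le L$, since discarding the data after time $L$ changes $K=K_{N,T}$ by a bounded factor. For a small constant $\kappa>0$, put

$$k=\lfloor\kappa K\rfloor,\qquad S=k/(e^2C_0).$$

Take $R=2$ if $I=[0,1]$, and $R=S$ if $I=\mathbb R$.

Let $F_x\in\mathcal C(S,R)$ be the functional of Lemma 6 in the Appendix. If $S\le T$, average $F_x$ directly over the sample. Otherwise use (9). In that case

$$H\le\kappa K\log(L/T)+C_0R\sqrt{L/T}\le L/4$$

for $\kappa$ small. Indeed, on $[0,1]$ the two terms are at most $\kappa L$ and $2C_0\sqrt{L/T_0}$. On $\mathbb R$ we have $K=L\sqrt{T/L}$, and both are at most $C\kappa L$. Since $C_0R\le k$, the bias (8) is at most $3e^{-k}$.

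Estimate $m_r(x)$ by $h^{-r}\widehat F_x$ on a grid of mesh $h$ whose coordinates stay at distance at least $h$ from the endpoints of $J$. Elsewhere use the nearest grid point. The grid has $O(h^{-r})$ points and $m_r$ is uniformly Lipschitz. Bounding the largest stochastic error by the sum of these errors, we find that the risk is at most

$$C\big(h+h^{-r}e^{-cS}+h^{-2r}e^{-L/4}\big).$$

We may assume $c\le1/4$. The choice $h=e^{-cS/(2r+1)}$ gives the result. □

**6.3. An additional result for the lower bounds.** Fix a smooth $b_*\in\mathcal B$, with bounded derivatives, that satisfies the inequalities in (A1)–(A2) with a positive margin. We choose it to vanish on $[1/4,3/4]$ and to be nonzero at $x_*$, where $x_*=1/8$ if $I=[0,1]$ and $x_*=-2$ if $I=\mathbb R$. Write $P_*=P_{b_*}$.

For $b\in\mathcal B$ with $b-b_*$ compactly supported, let $u_b$ be the exponential of a primitive of $b-b_*$. Set

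$$U_b^T=u_b(X(0))\,u_b(X(T))\exp\Big(-\int_0^T(q_b-q_{b_*})(X(t))\,dt\Big),\qquad Z_b=\int u_b^2\,\pi_{b_*}.$$

By (2) and (A3), $U_b^T/Z_b$ is the density of $P_b$ with respect to $P_*$ on $\mathcal F_T$.

**Lemma 5.** *Let $\mu$ be a finitely supported signed measure on such drifts, with total variation norm one. Suppose that $Z_b\le\bar Z$ on its support, with $\bar Z\ge1$, and that $\Psi=\int U_b^T\,\mu(db)$ satisfies $E_*\Psi^2\le1/N$. Then, for every bounded Borel $\theta$,*

$$\inf_{\widehat\theta}\sup_GE_G|\widehat\theta-\theta(G)|\ge\frac1{16\bar Z}\Big|\int Z_b\,(\theta(b)-\theta(b_*))\,\mu(db)\Big|.$$

*Proof.* Let $\mu_\pm$ be the positive and negative parts of $\mu$. Complete $(2\bar Z)^{-1}Z_b\,\mu_\pm(db)$ to a probability $G_\pm$ by adding an atom at $b_*$. The densities of $P_{G_\pm}$ with respect to $P_*$ are at least $1/2$, and their difference is $(\Psi-E_*\Psi)/(2\bar Z)$.

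Their squared Hellinger distance is therefore at most $1/(2N)$. The two sample laws are at total variation distance at most $1/\sqrt2$. The two-point bound gives a risk of at least $|\theta(G_+)-\theta(G_-)|/8$. □

In each application below, $\bar Z$ does not depend on $N$ or $T$.

**6.4. Lower bound in Theorem 2.** We use $\theta(b)=b(x_0)b(x_*)^{r-1}$ with $x_0\in(1/4,3/4)$. Then $\theta(b_*)=0$ and $\theta(G)$ is a value of $m_r$.

If $T>L$, compare $\delta_{b_*}$ with the law obtained by moving mass $1/(2N)$ to a fixed smooth drift with $\theta\neq0$. The risk is at least $c/N$, which suffices. Assume now that $T\le L$.

• *The interval.* We construct a family whose unnormalised likelihood is holomorphic on $\mathbb C\setminus\{0\}$, while its drift at $x_0=1/2$ has a pole at $-1$.

Fix $j\ge1$ and a smooth function $\chi$, supported in $(1/4,3/4)$ and equal to one near $[3/8,5/8]$. Put $w=4(z-1)$, $\tilde w=4(1-1/z)$ and

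$$a_z(x)=\begin{cases}\chi(x)\,w\sum_{i=0}^j\big(-w(x-\frac38)\big)^i,&x\le3/8,\\[1mm] w/\big(1+w(x-\frac38)\big),&3/8\le x\le5/8,\\[1mm] \chi(x)\,\tilde w\sum_{i=0}^j\big(-\tilde w(x-\frac58)\big)^i,&x\ge5/8.\end{cases}$$

Near the junctions, the outer expressions are the Taylor polynomials of the middle one. Hence $a_z$ is $C^j$, and $b_z=b_*+a_z\in\mathcal B$ for $z\in[1,1+\eta]$, with $0<\eta\le1$ small.

Normalise $u_z$ by $u_z(3/8)=1$. On the three intervals, $u_z(x)$ equals respectively

$$\exp\int_{3/8}^xa_z,\qquad 1+w(x-\tfrac38),\qquad z\exp\int_{5/8}^xa_z.$$

Moreover $q_{b_z}-q_{b_*}=(a_z'+a_z^2)/2$. This vanishes on the middle interval because $u_z$ is affine there. Outside it, $a_z$ is a Laurent polynomial in $z$. These formulae extend $U_z^T$ and $Z_z$ holomorphically to $z\ne0$. With $p=2j+2$ and $\rho\ge4$,

$$|U_z^T|\le\exp(CT\rho^p)\qquad\text{for }1/\rho\le|z|\le\rho. \tag{14}$$

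Let $n=2k+1$ and $z_i=1+\eta i/n$. Let $\mu$ be the measure $\sum_{i=0}^n(-1)^i\binom niz_i^k\,\delta_{z_i}$ divided by its total variation norm, which is at most $2^{n+k}$. It annihilates $z^l$ for $|l|\le k$. Cauchy's estimates for Laurent coefficients give, for $f$ holomorphic on $\mathbb C\setminus\{0\}$,

$$\Big|\int f\,d\mu\Big|\le2(2/\rho)^k\sup_{1/\rho\le|z|\le\rho}|f(z)|. \tag{15}$$

Take $\rho=4(L/T)^{1/p}$, so that $T\rho^p=4^pL$ and $\log(\rho/2)\ge c\log(e+L/T)$. By (14) and (15), $|\Psi|\le N^{-1/2}$ for $k=\lceil C_1K_{N,T}\rceil$ with $C_1$ large.

Since $b_z(1/2)=8(z-1)/(z+1)$, we can write

$$Z_z\theta(b_z)=\frac{\beta}{z+1}+f(z),\qquad \beta=-16\,b_*(x_*)^{r-1}Z_{-1}.$$

Here $f$ is holomorphic on $\mathbb C\setminus\{0\}$ and does not depend on $N$ or $T$. The function $u_{-1}$ is real and not identically zero, so $Z_{-1}>0$ and $\beta\ne0$.

The function $(z^k-(-1)^k)/(z+1)$ is a polynomial of degree less than $n$. The formula for the $n$-th difference of $1/(z+1)$ therefore yields

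$$\Big|\int\frac{\mu(dz)}{z+1}\Big|\ge2^{-n-k}\,\frac{n!\,(\eta/n)^n}{\prod_{i=0}^n(z_i+1)}\ge e^{-C_2k}.$$

By (15) with the fixed radius $4e^{C_2}$, we have $\int f\,d\mu=O(2^{-k}e^{-C_2k})$. Lemma 5 gives a risk of at least $ce^{-C_2k}$, as required.

• *The line.* Let $a$ be the derivative of a small, smooth, nonnegative and nonzero function supported in $(1/4,3/4)$. Choose $x_0$ with $a(x_0)\ne0$. For $\ell=C_3\sqrt{TL}$ and $\phi\in\{0,1\}^2$, put

$$b_\phi=b_*+\phi_1a+\phi_2\,a(\cdot-\ell),\qquad \mu=\frac14\sum_\phi(-1)^{\phi_1+\phi_2}\delta_{b_\phi}.$$

Normalise $u_{b_\phi}$ to equal one outside $(0,1)\cup(\ell,\ell+1)$. These two intervals are disjoint, so

$$\Psi=\tfrac14\,(U^T_{(1,0)}-1)(U^T_{(0,1)}-1).$$

This is bounded by $e^{CT}$, and vanishes unless the trajectory visits both intervals. As $|b_*|\le M$, for $C_3$ large we obtain

$$E_*\Psi^2\le4e^{CT}\exp\Big(-\frac{(\ell-1-MT)^2}{8T}\Big)\le\frac1N .$$

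Furthermore $Z_{b_\phi}=1+\phi_1v_1+\phi_2v_2$, with $v_1,v_2$ bounded and $v_2\ge ce^{-2M\ell}$. Also $\theta(b_\phi)=\beta'\phi_1$ for a constant $\beta'\ne0$. Thus $\int Z_b\theta(b)\,\mu(db)=\beta'v_2/4$, and Lemma 5 gives a risk of at least $ce^{-2M\ell}$. □

**6.5. Lower bound in Theorem 3.** Let $a$ be smooth, compactly supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Consider $b_\lambda=b_*+\lambda a$ for $|\lambda|\le\eta$, with $0<\eta\le1/2$ small, and $u_\lambda(x)=\exp(\lambda\int_{1/2}^xa)$. Both $U_\lambda^T$ and $Z_\lambda$ are entire in $\lambda$. For $|\lambda|=\rho\ge1$,

$$|U_\lambda^T|\le e^{CT\rho^2},\qquad |Z_\lambda|\le e^{C\rho}.$$

Fix $\varepsilon>0$ and an even integer $k\sim(1+\varepsilon)L/((1-t)\log L)$. Note that $S=o(k)$ and $k=o(L)$. Put

$$\mu=2^{-k}\sum_{l=0}^k(-1)^{l-k/2}\binom kl\,\delta_{\eta(2l-k)/k},\qquad\text{so that}\qquad\int e^{i\lambda v}\mu(d\lambda)=\sin^k(\eta v/k).$$

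This measure annihilates polynomials of degree less than $k$. Cauchy's estimates, with $\rho=\sqrt{k/T}$ and $\rho=k$ respectively, give

$$|\Psi|\le2e^{Ck}(T/k)^{k/2}\le N^{-1/2},\qquad \Big|\int Z_\lambda\,d\mu\Big|\le(C/k)^k. \tag{16}$$

If the trajectory stays in $[1/4,3/4]$ up to time $S$, then $U_\lambda^S=e^{\lambda y-\lambda^2S/2}$ with $y=X(0)+X(S)-1$. For a standard Gaussian variable $\xi$,

$$\psi(y):=\int e^{\lambda y-\lambda^2S/2}\mu(d\lambda)=e^{y^2/(2S)}\,\mathbb E\big[\cos(y\xi/\sqrt S)\,\sin^k(\eta\sqrt S\,\xi/k)\big].$$

As $k$ is even, restricting to $\sqrt k\le\xi\le2\sqrt k$ shows that $\psi(0)\ge(cS/k)^{k/2}$. The inequality $|\sin v|\le|v|$ gives

$$\mathbb E[\xi^2\sin^k(\eta\sqrt S\,\xi/k)]\le(CS/k)^{k/2}.$$

Since $\cos v\ge1-v^2/2$ and $S\ge T_0$, it follows that $\psi(y)\ge\psi(0)/2$ for $|y|\le y_0:=e^{-C_4k}$, with $C_4$ large.

Let $F$ be the indicator that $X$ stays in $[1/4,3/4]$ up to time $S$ and that $|X(0)+X(S)-1|\le y_0$. It belongs to $\mathcal C(S,R)$. Under $P_*$ the process is Brownian in this interval. For $S\ge T_0$, its killed transition density is at least $ce^{-CS}$ on a fixed inner subinterval. Hence $E_*F\ge cy_0e^{-CS}\ge e^{-Ck}$.

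With $\theta(b)=E_bF$, we get

$$\int Z_\lambda\theta(b_\lambda)\,\mu(d\lambda)=E_*\big[F\,\psi(X(0)+X(S)-1)\big]\ge e^{-Ck}(S/k)^{k/2}.$$

By (16), the term $\theta(b_*)\int Z_\lambda\,d\mu$ is negligible in comparison. Lemma 5 gives a risk of at least $N^{-(1+\varepsilon)(1-s)/(2(1-t))+o(1)}$, and $\varepsilon$ is arbitrary. □

**6.6. Proof of Theorem 4.** The left-hand inequalities follow by restricting trajectories to $[0,T]$.

(i) For $t\le S$, the density of $P_G$ on $\mathcal F_t$ with respect to the stationary driftless law $P_0$ is

$$p_t^G=\int\pi_b(X(0))\Lambda_b(X_{[0,t]})\,G(db).$$

It lies between two positive constants. Thus $d_t=d_t(G,G')$ is comparable to $\|p_t^G-p_t^{G'}\|$, the norm being that of $L^2(P_0)$.

Take $F=c\,(p_S^G-p_S^{G'})$, with $c$ such that $|F|\le1$. Apply Proposition 1 with $R=2$ and $k=\lceil2L/\log L\rceil$, where $L$ is now a free parameter. For $L\ge L_0(M,T,S,\eta)$ we have $H\le\eta L/2$, and the bias is at most $3e^{-L}$. By (7),

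$$\|F\|^2=c\,(E_GF-E_{G'}F)\le C\|g_F\|\,d_T+Ce^{-L}\le Ce^{\eta L/2}\|F\|\,d_T+Ce^{-L}.$$

Hence $d_S\le C(e^{\eta L/2}d_T+e^{-L/2})$. Choose $L=\max(L_0,2\log(1/d_T))$, or let $L\to\infty$ if $d_T=0$.

(ii) Define

$$\Omega_t(\varepsilon)=\sup\{|\theta(G)-\theta(G')|:\ G,G'\in\mathcal G,\ d_t(G,G')\le\varepsilon\}.$$

The two-point bound gives $\Omega_S(1/(2\sqrt N))\le4\mathcal R_{N,S}$. For $\lambda\ge1$, replace $G'$ by $G+\lambda^{-2}(G'-G)$. Convexity of the squared Hellinger distance then gives

$$\Omega_S(\lambda\varepsilon)\le\lambda^2\Omega_S(\varepsilon). \tag{17}$$

In particular, the length $\Delta=\Omega_S(\sqrt2)$ of the interval $\theta(\mathcal G)$ is at most $32N\mathcal R_{N,S}$.

We use the following testing theorem (Birgé, 1984; Le Cam, 1986, Chapter 16). If two dominated convex sets of probabilities are at Hellinger distance at least $\varepsilon$, there is a test based on $N$ i.i.d. observations whose two error probabilities are uniformly at most $e^{-N\varepsilon^2/2}$.

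Let $\varepsilon_N^2=4\log N/N$, and take $N+1$ equally spaced points $v$ spanning the closure of $\theta(\mathcal G)$. For each $v$, test $\{\theta(G)\le v\}$ against $\{\theta(G)>v+\Omega_T(\varepsilon_N)\}$, with errors at most $N^{-2}$. Return the smallest accepted $v$, or the largest grid point if none is accepted. Except with probability $(N+1)N^{-2}$, the error is at most $\Omega_T(\varepsilon_N)+\Delta/N$. Therefore

$$\mathcal R_{N,T}\le\Omega_T(\varepsilon_N)+3\Delta/N.$$

By (i) with $\eta/2$ and by (17),

$$\Omega_T(\varepsilon_N)\le\Omega_S(C\varepsilon_N^{1-\eta/2})\le CN^{\eta/2}(\log N)\,\mathcal R_{N,S}.$$

This proves (ii). □

## APPENDIX

**Reading the drift on a long trajectory.** Let $0<h\le1/4$, and let $x_1,\dots,x_r\in J$ be at distance at least $h$ from the endpoints of $J$. Successively for $i=1,\dots,r$, wait until $X$ hits $x_i$, and then until it leaves $(x_i-h,x_i+h)$. Let $\epsilon_i=\pm1$ be the side of this exit, and let $\tau^*$ be the time of the last exit. Set

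$$F_x=\epsilon_1\cdots\epsilon_r\,\mathbf 1_{\{\tau^*\le S\wedge\varrho_R\}}.$$

**Lemma 6.** *Assume (A1)–(A3). Let $S\ge2$, with $R=2$ if $I=[0,1]$ and $R=S$ if $I=\mathbb R$. Uniformly in $b\in\mathcal B$ and $x$, we have $E_b\epsilon_i=h\,b(x_i)+O(h^2)$ and*

$$|E_bF_x-h^rb(x_1)\cdots b(x_r)|\le C(h^{r+1}+e^{-cS}).$$

*Proof.* On $(x_i-h,x_i+h)$, the scale density normalised at $x_i$ is $1-2b(x_i)(y-x_i)+O(h^2)$. The formula for exit probabilities gives the first assertion. By the strong Markov property the signs are independent. It remains to prove that $P_b(\tau^*>S\wedge\varrho_R)\le Ce^{-cS}$.

By (3) with $b$ and $0$ exchanged, an interval of length at most $1/2$ is left within one time unit with probability bounded below. The exit phases thus have a uniformly bounded exponential moment. On $[0,1]$, the same argument applies to the hitting phases, and $\varrho_R=\infty$.

On $\mathbb R$, define $f$ on $[0,\infty)$ by $f(0)=1$ and

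$$f'(v)=\exp\big(\gamma v+(2M+2+\gamma)(2A-v)_+\big).$$

Both $f$ and $f'$ are comparable to $e^{\gamma v}$. We have $f''/2+Mf'=-f'$ on $(0,2A)$, and $f''/2-\gamma f'=-\gamma f'/2$ on $(2A,\infty)$. By (A1)–(A2), for small $c$ the process $e^{ct}f(|X(t)-x_i|)$, stopped on hitting $x_i$, is a positive supermartingale.

Its mean at the start of each hitting phase is uniformly bounded. For the first phase this follows from $\pi_b(y)\le Ce^{-2\gamma|y|}$, and later phases start in $J$. Each hitting phase therefore has a bounded exponential moment. By the maximal inequality, it reaches $\{|y|\ge R/2\}$ with probability at most $Ce^{-\gamma R/2}$.

Combining the $2r$ phases gives $P_b(\tau^*>S)\le Ce^{-cS}$ and, on $\mathbb R$, $P_b(\varrho_R<\tau^*)\le Ce^{-\gamma S/2}$. □

## REFERENCES

- Adelman, O. and Enriquez, N. (2004). Random walks in random environment: what a single trajectory tells. *Israel Journal of Mathematics* **142**, 205–220.
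- Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics* **3**, 259–282.
- Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. *arXiv:2605.10842*.
- Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *The Annals of Statistics* **48**, 3336–3365.
- Comte, F., Genon-Catalot, V. and Samson, A. (2013). Nonparametric estimation for stochastic differential equations with random effects. *Stochastic Processes and their Applications* **123**, 2522–2551.
- Delattre, M. (2020). A review on asymptotic inference in stochastic differential equations with mixed-effects. *arXiv:2009.07516*.
- Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *The Annals of Probability* **8**, 115–130.
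- Diel, R. and Lerasle, M. (2018). Non parametric estimation for random walks in random environment. *Stochastic Processes and their Applications* **128**, 132–155.
- Dion, C. and Genon-Catalot, V. (2015). Bidimensional random effect estimation in mixed stochastic differential model. *hal-01103303v1*.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics* **19**, 633–667.
- Gobet, E., Hoffmann, M. and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *The Annals of Statistics* **32**, 2223–2253.
- Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.
- Marie, N. and Rosier, A. (2021). Nadaraya-Watson estimator for i.i.d. paths of diffusion processes. *arXiv:2105.06884*.
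- Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* **113**, 13283–13288.
- Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. *The Annals of Probability* **9**, 573–582.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics* **48**, 1981–2007.
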